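# Statewise Error Bounds for Stochastic Shortest Path Problems from the Iterates Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The steps-to-go error bounds of Hansen and Abdoulahi apply to stochastic shortest path problems with any cost structure. However, they need a second update in each iteration, and they can lag far behind the true error or never certify a given tolerance. We derive bounds from the iterates of value iteration alone, for finite problems under the Bertsekas–Tsitsiklis assumptions. One successful comparison of iterates $0$, $m$ and $2m$ certifies a proper stationary policy at every later iteration, and bounds its suboptimality at each state by the recent change in that state's own value.

Suppose the initial function is consistent or is a strict lower bound, and let $m^*$ be the time value iteration takes to cut every initial error to one third. From iteration $2m^*$ on, the certified error at each state is at most its true error $m^*$ iterations earlier. If all initial errors are at least $3\epsilon$, certifying accuracy $\epsilon$ takes at most twice as many iterations as reaching it. The delay $m^*$ and the constants 2 and 3 are best possible in the worst case for stopping rules that observe only the iterates. A companion bound, for consistent heuristics, holds under any order of backups and gives a heuristic search algorithm that always terminates with a certified policy.

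## Introduction

Value iteration and heuristic search solve a stochastic shortest path (SSP) problem by successive approximation. In general they reach the optimal cost only in the limit, so a planner needs a test that says when to stop and how good the resulting policy is. A small change between two iterations is not such a test, since errors can accumulate over a horizon of unknown length.

One approach is to bound the horizon. Bertsekas (2005) bounds the error by the product of the residual and the expected number of steps to the goal. Hansen and Abdoulahi (2015) made this practical for positive costs. They then handled arbitrary costs by updating a steps-to-go function alongside the cost-to-go function (Hansen and Abdoulahi 2016; see also Hansen 2017). A second approach comes from probabilistic model checking. Interval iteration runs a second sequence from above (Baier et al. 2017; Haddad and Monmege 2018). Sound value iteration tracks the probability of not having terminated (Quatmann and Katoen 2018). Optimistic value iteration guesses an upper bound and iterates on it to verify it (Hartmanns and Kaminski 2020). For general costs, each of these methods performs updates beyond those of plain value iteration.

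In this paper, we improve the main theorem of Hansen and Abdoulahi (2016) in three ways.

1. **No auxiliary update.** Our test and our bound use only values that value iteration has already computed. When the test passes, it also proves that these values are lower bounds, which the earlier theorem assumes.
2. **A finite-time guarantee at each state.** For a consistent or strictly admissible initial function, our bound trails the true error at every state by a fixed number $m^*$ of iterations, independent of the tolerance. The steps-to-go test can fail at all sufficiently late iterations.
3. **Optimality.** No rule that observes only the iterates has a smaller delay in the worst case. We also find the exact worst-case ratio between the time to certify and the time to converge, for such rules, whenever the initial errors exceed the tolerance by a given factor $R>1$.

The exact iteration counts assume that past iterates are stored. With a constant number of vectors, the delay is less than $6m^*$. The policy we certify combines recent greedy actions, and need not be the last greedy policy. A second bound, for consistent heuristics, covers the greedy policy itself and extends to heuristic search. Our bounds are not tighter than the earlier ones on every problem, and we give examples in both directions.

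## Stochastic shortest path problem

An SSP problem has a finite set $S$ of non-goal states, a start state $s_0$, and a set $G$ of absorbing, cost-free goal states. Each $i\in S$ has a finite set $A(i)$ of actions. Action $a$ has cost $g_i^a$, of either sign, and leads to state $j$ with probability $P_{ij}^a$. Policies are deterministic and stationary. A policy $\mu$ is *proper* if it reaches $G$ with probability 1 from every state. We write $J_\mu$ for its cost-to-go function and $J^*$ for the optimal one.

Throughout, we make the assumptions of Bertsekas and Tsitsiklis (1991): (i) a proper policy exists, and (ii) every improper policy has cost $+\infty$ from some state. Given (i), assumption (ii) is equivalent to requiring that every recurrent class in $S$, under any policy, has positive average cost per stage. Indeed, if a class had nonpositive average cost, a policy that stays in it and acts properly elsewhere would be improper with costs bounded above. The converse is immediate.

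Vectors are indexed by $S$. Inequalities and minima are componentwise, a scalar stands for a constant vector, and $\|\cdot\|$ is the maximum norm. Arithmetic is exact. Define

$$
(T_\mu V)(i)=g_i^{\mu(i)}+\sum_{j\in S}P_{ij}^{\mu(i)}V(j),\qquad TV=\min_\mu T_\mu V .
$$

The operator $T$ is monotone, concave and nonexpansive, and so are its powers. Bertsekas and Tsitsiklis (1991) prove that $TJ^*=J^*$ and that $T^kV\to J^*$ for every $V$.

Value iteration computes $J_k=TJ_{k-1}$ and a greedy policy $\mu^k$ with $T_{\mu^k}J_{k-1}=J_k$. Its *true error* is

$$
e_k=J^*-J_k .
$$

We call $J_0$ *admissible* if $J_0\le J^*$, *strictly admissible* if the inequality is strict in every state, and *consistent* if $J_0\le TJ_0$. From a consistent $J_0$, the iterates increase to $J^*$.

A set $E\subseteq S$ is *closed* under $\mu$ if all successors of its states under $\mu$ lie in $E\cup G$. The following fact is standard (compare McMahan, Likhachev, and Gordon 2005; Hansen 2011).

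**Lemma 1.** *If $E$ is closed under $\mu$ and $T_\mu W\le W$ on $E$, then $\mu$ reaches $G$ with probability 1 from every state of $E$, and $J^*\le J_\mu\le W$ on $E$.*

*Proof.* Suppose $E$ contains a recurrent class of $\mu$. Averaging $T_\mu W\le W$ over its stationary distribution shows that its average cost is nonpositive, contrary to (ii). So $\mu$ terminates from $E$, and $T_\mu^nV\to J_\mu$ on $E$ for every $V$. Iterating $J^*\le T_\mu J^*$ and $T_\mu W\le W$ gives the bounds. □

## Error bounds

### Bertsekas bounds

Let $\overline c_k=\max_i\{J_k(i)-J_{k-1}(i)\}$, and let $N_\mu(i)$ be the expected number of steps to the goal under $\mu$. If $J_k$ is admissible and $\mu^k$ is proper, Bertsekas (2005) shows that

$$
J_k\le J^*\le J_{\mu^k}\le J_k+(N_{\mu^k}-1)\,\overline c_k. \tag{1}
$$

Computing $N_{\mu^k}$ requires solving a linear system.

### Steps-to-go bounds

Hansen and Abdoulahi replace $N_{\mu^k}$ in (1) by an upper bound. They perform the additional update $N_k(i)=1+\sum_{j\in S}P_{ij}^{\mu^k(i)}N_{k-1}(j)$, with residual $\overline n_k=\max_i\{N_k(i)-N_{k-1}(i)\}$.

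**Theorem 1** (Hansen and Abdoulahi 2016, Theorem 2). *Suppose the iterates $J_k$ are admissible. If $\overline n_k<1$, then $\mu^k$ is proper and*

$$
J_{\mu^k}\le J_k+\frac{N_k-1}{1-\max\{\overline n_k,0\}}\;\overline c_k .
$$

This bound has two weaknesses. It charges the largest residual of any state at every step, however rarely that state is visited. Also, $N_k$ need not converge when the greedy policy keeps changing.

### New bounds from the iterates alone

Instead of estimating the horizon, we let the first $2m$ iterations calibrate the rest of the run. This is possible because concavity carries certain inequalities forward in time.

**Lemma 2.** *Let $m\ge1$.*

*(a) If $J_{2m}-J_m\le\rho(J_m-J_0)$ with $\rho\ge0$, then $J_{t+2m}-J_{t+m}\le\rho(J_{t+m}-J_t)$ for all $t\ge0$.*

*(b) If $e_m\le q\,e_0$ with $0\le q\le1$, then $e_{t+m}\le q\,e_t$ for all $t\ge0$.*

*Proof.* The two hypotheses can be written as

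$$
J_m\ge\tfrac1{1+\rho}J_{2m}+\tfrac{\rho}{1+\rho}J_0
\qquad\text{and}\qquad
J_m\ge(1-q)J^*+qJ_0 .
$$

Apply the monotone concave operator $T^t$ to each, and use $T^tJ^*=J^*$. □

Our test is that, for some $m\ge1$ and $0\le\rho<1$,

$$
J_m\ge J_0\qquad\text{and}\qquad J_{2m}-J_m\le\rho\,(J_m-J_0). \tag{2}
$$

The least suitable $\rho$, if there is one, is found in one pass over three vectors. When (2) holds, let $\theta=\rho/(1-\rho)$ and define

$$
U_k=J_k+\theta\,(J_k-J_{k-m}),\qquad k\ge m. \tag{3}
$$

For $k\ge2m$, define a policy $\pi^k$ as follows. At state $i$, choose $t\in\{k-m+1,\dots,k\}$ to minimize $U_t(i)$, and set $\pi^k(i)=\mu^t(i)$.

**Theorem 2.** *Consider any SSP problem and any initial function $J_0$. If (2) holds, then for every $k\ge2m$:*

*(a) the policy $\pi^k$ is proper;*

*(b) $J_k\le J^*\le J_{\pi^k}\le U_k$;*

*(c) in every state, $e_k\le U_k-J_k\le\theta\,e_{k-m}$.*

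*Conversely:*

*(d) if $J_0$ is admissible and $e_m\le q\,e_0$ with $0\le q<1/2$, then (2) holds with $\rho=q/(1-q)$, so that $\theta=q/(1-2q)$.*

*Proof.* From $J_m\ge J_0$ we get $J_t\le J_{t+m}\le J_{t+2m}\le\cdots$ for every $t$. This sequence converges to $J^*$, so all iterates are admissible.

We establish two properties of (3). First, $T_{\mu^t}$ is affine and $T_{\mu^t}\ge T$. Hence, for $t\ge m+1$,

$$
\begin{aligned}
T_{\mu^t}U_{t-1}&=(1+\theta)\,T_{\mu^t}J_{t-1}-\theta\,T_{\mu^t}J_{t-1-m}\\
&\le(1+\theta)J_t-\theta J_{t-m}=U_t .
\end{aligned}\tag{4}
$$

Second, Lemma 2(a) and the identity $(1+\theta)\rho=\theta$ give, for $k\ge2m$,

$$
U_k-U_{k-m}=(1+\theta)(J_k-J_{k-m})-\theta(J_{k-m}-J_{k-2m})\le0. \tag{5}
$$

Let $W=\min\{U_t: k-m<t\le k\}$. By (5), we also have $W\le U_{k-m}$. Fix a state $i$, and let $t$ be the index that defines $\pi^k(i)$. Then $W\le U_{t-1}$, and (4) gives

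$$
(T_{\pi^k}W)(i)\le(T_{\mu^t}U_{t-1})(i)\le U_t(i)=W(i).
$$

By Lemma 1, $\pi^k$ is proper and $J^*\le J_{\pi^k}\le W\le U_k$. This proves (a) and (b). Part (c) follows from (b) and $J_k-J_{k-m}\le e_{k-m}$.

For (d), all iterates are admissible. Therefore $J_m-J_0\ge(1-q)e_0\ge0$ and $J_{2m}-J_m\le e_m\le q\,e_0$. □

After the test has passed once, the bound at a state depends only on the values of that state. For example, if $\rho\le1/2$ and $J(s_0)$ has risen by at most $\epsilon$ over the last $m$ iterations, then $\pi^k$ is $\epsilon$-optimal at $s_0$.

Several ingredients have precedents. Extrapolation from successive differences is classical (Albrecht 1962; Schellhaas 1974; Porteus 1975; Waldmann 1985), and we do not claim the form of (3), particularly for $m=1$. Lemma 2(b) is the concavity argument behind the convergence rates of Du (1990) and Lincoln and Rantzer (2006). Taking a minimum along an orbit is a standard device for monotone maps (Gaubert and Gunawardena 2004). Scherrer and Lesner (2012) combine recent greedy policies into a nonstationary policy for discounted problems. What we add is the use of one long window to certify a stationary policy with a statewise guarantee, the resulting stopping times, and the proof that they are optimal.

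### Stopping times

Define

$$
\begin{aligned}
m^*&=\min\{m\ge1: e_t\le e_0/3\ \text{ for all }t\ge m\},\\
k_\epsilon(i)&=\min\{k\ge0: e_t(i)\le\epsilon\ \text{ for all }t\ge k\},
\end{aligned}
$$

and let $k_\epsilon=\max_ik_\epsilon(i)$. An observer who knew $J^*$ could stop at iteration $k_\epsilon(i)$.

The number $m^*$ is finite if $J_0$ is strictly admissible. It is also finite if $J_0$ is consistent, since then $0\le e_t\le e_0$. Any admissible function becomes strictly admissible when a positive constant is subtracted. All times then refer to the run from the lowered function.

---

**Algorithm 1: Value iteration with a doubling test**

**Input:** initial function $J_0$, start state $s_0$, tolerance $\epsilon>0$

1. Set $m\leftarrow1$, $B\leftarrow TJ_0$, $J\leftarrow TB$.
2. While it is not true that $B\ge J_0$ and $J-B\le(B-J_0)/2$: set $m\leftarrow2m$, $B\leftarrow J$, $J\leftarrow T^mB$.
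3. While $J(s_0)-B(s_0)>\epsilon$: set $B\leftarrow J$, $J\leftarrow T^mB$.
4. Set $U\leftarrow2J-B$ and $W\leftarrow\min\{U,TU,\dots,T^{m-1}U\}$.
5. Return the bounds $J$ and $U$, and a policy that is greedy for $W$.

---

**Corollary 1.** *Let $J_0$ be consistent or strictly admissible.*

*(a) If the iterates and greedy policies are stored and (2) is tried for every $m$, then Theorem 2 certifies a proper policy that is $\epsilon$-optimal at state $i$ by iteration $\max\{k_\epsilon(i),m^*\}+m^*$.*

*(b) If also $e_0\ge3\epsilon$ in every state, it certifies one policy as $\epsilon$-optimal at all states by iteration $2k_\epsilon$.*

*(c) Algorithm 1 stores a constant number of vectors. It returns a proper policy that is $\epsilon$-optimal at $s_0$ after fewer than $k_\epsilon(s_0)+6m^*$ applications of $T$.*

*Proof.* By Theorem 2(d), the test holds with $\rho=1/2$ and $\theta=1$ for every $m\ge m^*$. For such $m$ we have $U_k-J_k\le e_{k-m}$ whenever $k\ge2m$. Taking $m=m^*$ proves (a). Under the hypothesis of (b), $m^*\le k_\epsilon$, so (b) follows too.

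For (c), line 2 maintains $B=J_m$ and $J=J_{2m}$, and it ends with $m<2m^*$. Line 3 maintains $B=J_{k-m}$ and $J=J_k$, with $k$ a multiple of $m$. It ends no later than the first such $k\ge 2m$ with $k-m\ge k_\epsilon(s_0)$. Hence $k\le k_\epsilon(s_0)+2m$.

In line 4, $U=U_k$, and (4) and (5) give $T^mU\le U_{k+m}\le U$. Thus

$$
TW\le\min\{TU,\dots,T^mU\}\le W .
$$

By Lemma 1, a greedy policy for $W$ is proper and costs at most $W\le U$. Also $U(s_0)-J(s_0)\le\epsilon$. Lines 4 and 5 use $m$ further applications of $T$, and $W$ is accumulated as a running minimum. □

When costs can be negative, an admissible function may not be known. Since (2) verifies admissibility, we can guess one and retry, much as optimistic value iteration does for upper bounds.

**Proposition 1.** *Fix $\eta>0$, and replace the body of line 2 by the restart*

$$
m\leftarrow2m,\quad J_0\leftarrow J-\eta,\quad B\leftarrow T^mJ_0,\quad J\leftarrow T^mB .
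$$

*Then, for every initial function, Algorithm 1 terminates with valid bounds and a proper policy that is $\epsilon$-optimal at $s_0$.*

*Proof.* Validity follows as in Corollary 1(c), and line 3 ends because the iterates converge. It remains to show that line 2 ends.

By monotonicity and convergence from $J^*\pm2\eta$, there is an $n$ such that $\|T^sV-J^*\|\le\eta/4$ whenever $s\ge n$ and $\|V-J^*\|\le2\eta$. A vector $V$ at distance $a>2\eta$ from $J^*$ is within $a-2\eta$ of such a vector. By nonexpansiveness, $\|T^sV-J^*\|\le a-7\eta/4$.

Once $m\ge n$, each restart therefore reduces $\|J_0-J^*\|$ by at least $3\eta/4$, until this distance is at most $2\eta$. The next restart gives $3\eta/4\le e_0\le5\eta/4$. Then $e_m\le\eta/4\le e_0/3$, and the test passes by Theorem 2(d). □

## Heuristic search and bounds

An algorithm such as LAO* (Hansen and Zilberstein 2001) works on a set $X$ of expanded states containing $s_0$. Given an admissible heuristic $h$, consider the *restricted problem* on $X$, in which a move to an unexpanded non-goal state $j$ terminates at an additional cost $h(j)$.

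**Corollary 2.** *Suppose (2) holds for value iteration on the restricted problem, $k\ge2m$, and $\pi^k$ cannot reach an unexpanded non-goal state from $s_0$. Then, in the original problem, $\pi^k$ reaches the goal from $s_0$ with probability 1, and $J_k(s_0)\le J^*(s_0)\le J_{\pi^k}(s_0)\le U_k(s_0)$.*

*Proof.* The restricted problem has a proper policy and no new recurrent classes, so Theorem 2 applies to it. Its optimal cost is at most $J^*$ on $X$, because $h\le J^*$. From $s_0$, the policy $\pi^k$ behaves identically in the two problems. □

Many search algorithms instead change the set and order of their backups continually. For these we use the average of all past value functions. Let $V_0$ be consistent. At step $t$, let $V_t$ equal $TV_{t-1}$ on an arbitrary set of states, and $V_{t-1}$ elsewhere. Define

$$
D_t=V_t-V_0,\qquad M_t=\sum_{s=1}^{t}s\,(V_s-V_{s-1}).
$$

Maintaining $M_t$ takes constant time per backup and does not use the transition probabilities.

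**Theorem 3.** *Let $V_0$ be consistent, let $t\ge1$, and let $E$ be closed under a policy $\mu$. Suppose $T_\mu V_t-V_t\le\sigma D_t$ on $E$, where $\sigma\ge0$. If $\sigma t<1$, then:*

*(a) $\mu$ reaches the goal with probability 1 from every state of $E$;*

*(b) on $E$,*

$$
V_t\le J^*\le J_\mu\le V_t+\frac{\sigma}{1-\sigma t}\,M_t. \tag{6}
$$

*Proof.* By induction, $V_{s-1}\le V_s\le TV_{s-1}\le TV_s$. So every $V_s$ is consistent, and hence admissible. Let

$$
L=\frac1t\sum_{s=0}^{t-1}V_s=V_t-\frac{M_t}{t}.
$$

By concavity,

$$
T_\mu L\ge TL\ge\frac1t\sum_{s=1}^{t}V_s=L+\frac{D_t}{t}.
$$

Write $r=T_\mu V_t-V_t$, and let $P_\mu$ be the transition matrix of $\mu$ on $S$. Substituting $L=V_t-M_t/t$ in the last inequality gives

$$
M_t-P_\mu M_t\ge D_t-t\,r .
$$

Let $\kappa=\sigma/(1-\sigma t)$ and $W=V_t+\kappa M_t$. Then, on $E$,

$$
T_\mu W-W=r-\kappa(M_t-P_\mu M_t)\le(1+\kappa t)\,r-\kappa D_t\le0,
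$$

because $(1+\kappa t)\sigma=\kappa$. Lemma 1 completes the proof. □

The bound (6) has the same shape as Theorem 1, with $M_t$ in place of the steps-to-go function and $\sigma t$ in place of its residual. With full sweeps and $E=S$, it bounds the cost of the greedy policy of value iteration.

To use it in Focused Value Iteration (Hansen and Abdoulahi 2016), we organize each iteration as follows.

1. Traverse the set $E$ of non-goal states reachable from $s_0$ under a policy $\mu$ that is greedy for $V_t$. Compute $TV_t$ on $E$ without overwriting $V_t$.
2. Stop if Theorem 3, with the least possible $\sigma$, gives a gap of at most $\epsilon$ at $s_0$.
3. Store the computed values as one step. Then perform the post-order backups, at most one per state, as one step each.

**Corollary 3.** *For every consistent heuristic and every $\epsilon>0$, this algorithm terminates. Its policy reaches the goal from $s_0$ with probability 1 and is $\epsilon$-optimal at $s_0$.*

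*Proof.* Correctness is Theorem 3. Suppose the algorithm runs forever. Let $c_n$ be the largest residual on $E$ in iteration $n$, and let $t_n\le(|S|+1)n$ be the step count at its test.

The sum of the state values rises by at least $c_n$ in iteration $n$, and it is bounded above. So $\sum_nc_n<\infty$, and therefore $\liminf_n nc_n=0$.

There is a $d>0$ such that, for all large $n$, every state whose value ever changes has $D_{t_n}(i)\ge d$. Every other state has zero residual whenever it belongs to $E$. Hence $\sigma\le c_n/d$, and $\sigma t_n\to0$ along a subsequence. Since $M_t\le t\,(J^*-V_0)$, the gap in (6) tends to zero along that subsequence, a contradiction. □

We do not claim the delay guarantee of Corollary 1 for this algorithm.

## Performance of the new bounds

We compare the bounds analytically on three examples.

**Example 1: a rarely visited state.** Let $H\ge2$, $0<\epsilon\le1$ and $\beta=1-1/H$. State $s_0$ has cost 1, and moves to $x$ with probability $\epsilon/H$ and to $y$ otherwise. States $x$ and $y$ have costs 1 and 0. Each of them stays put with probability $\beta$ and otherwise terminates.

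From $J_0=0$, the values at $(s_0,x,y)$ are $J_1=(1,1,0)$ and $J_2=(1+\epsilon/H,\,1+\beta,\,0)$. So (2) holds with $m=1$ and $\rho=\beta$. At iteration 2, our gap at $s_0$ is $(H-1)\epsilon/H<\epsilon$.

The gap in (1) is $H\beta^{k-1}$, and that of Theorem 1 is no smaller. The interval of basic sound value iteration (Quatmann and Katoen 2018, Theorem 3) is no narrower. Its width is the survival probability $\beta^{k-1}$ times a range that must contain both $J^*(y)=0$ and $J^*(x)=H$. These three methods need more than $(H-1)\ln(H/\epsilon)$ iterations, where ours needs two.

**Example 2: the steps-to-go test never certifies a small tolerance.** All costs are zero and $J_0=-1$, so $J^*=0$. The transitions are:

- $u$ moves to $v$, and $v$ moves to $u$ with probability $1/2$ and otherwise terminates;
- $w_5\to w_4\to\cdots\to w_1$, and $w_1$ moves to $u$ with probability $1/6$ and otherwise terminates;
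- $s_0$ moves to $x$, and $x$ has two actions, leading to $u$ and to $w_5$.

Then $e_k(u)=2^{-\lfloor k/2\rfloor}$, and $e_k(w_5)=e_{k-5}(u)/6$ for $k\ge5$. The ratio $e_k(w_5)/e_k(u)$ is $4/3$ for even $k\ge 6$ and $2/3$ for odd $k\ge 5$. So the greedy action at $x$ alternates forever.

Since $N_k(u)\to4$ and $N_k(w_5)\to17/3$, the values $N_k(x)$ alternate between limits $5$ and $20/3$. State $s_0$ repeats these changes one iteration later. Hence $\overline n_k\to5/3$, and Theorem 1 applies at only finitely many iterations. As $e_k(s_0)>0$ for all $k$, it never certifies a sufficiently small $\epsilon$. In contrast, Corollary 1 applies with $m^*=7$.

**Example 3: the steps-to-go test passes first.** Take states $1,\dots,n$. State $j>1$ has cost 0, and moves to $j-1$ or terminates with equal probability. State 1 has cost 1 and terminates.

From $J_0=0$ and $N_0=0$, Theorem 1 needs $O(\log(1/\epsilon))$ iterations. Our test fails for every $m<n$, because state $m+1$ has not yet changed at iteration $m$. Lowering the initial function removes the difficulty here. From $J_0=-1$ we have $e_0\ge1$ and $\|e_k\|\le2^{1-k}$, so $m^*\le3$. Both bounds are valid on the same run, so one can always take the better of the two.

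## Comparison of stopping rules

We now compare Theorem 2 with all methods that use the same kind of information. Given a problem and a consistent $J_0$, the problem *capped at iteration $t$* has one new action in each state $i$, which terminates at cost $J_t(i)$. Ties are broken in favor of the original actions.

**Proposition 2.** *The capped problem is an SSP problem for which $J_0$ is consistent. It has the same iterates and greedy policies as the original through iteration $t$, and its optimal cost-to-go function is $J_t$.*

*Proof.* The new actions create no recurrent classes. The new operator is $V\mapsto\min\{TV,J_t\}$. Since the original iterates increase, this operator maps $J_s$ to $J_{s+1}$ for $s<t$, and it fixes $J_t$. □

Consider a method that is valid on all SSP problems with consistent $J_0$, and that sees only the iterates and the costs and transition probabilities of the greedy actions. The bounds in (1), Theorem 1 and Theorem 2 are all of this kind. At iteration $t$, such a method cannot distinguish a problem from its capped version. Its interval for $J^*(i)$ must therefore contain both $J_t(i)$ and $J^*(i)$, so it cannot certify accuracy $\epsilon$ at $i$ before iteration $k_\epsilon(i)$.

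Thus, **on every instance** with consistent $J_0$, Corollary 1(a) is within $2m^*$ iterations of the best such method. Methods that read more of the model are not subject to this limit.

We next show that the remaining delay is necessary for rules that see only the iterates. A *stopping rule* decides from $\epsilon$ and $J_0,\dots,J_t$ whether to stop at iteration $t$. It is *sound* if, for every SSP problem and every admissible $J_0$, stopping implies $\|e_t\|\le\epsilon$. For $R>1$, let $j(R)$ be the least integer $j\ge2$ such that

$$
R\ge2^{j/(j-1)}-1 .
$$

In particular, $j(R)=2$ exactly when $R\ge3$.

**Theorem 4.**

*(a) For all integers $m\ge1$ and $\ell\ge2$, there is an instance with consistent $J_0$, $m^*=m$ and $k_\epsilon=(\ell-1)m$ on which no sound rule stops before iteration $k_\epsilon+m^*$.*

*(b) Let $R>1$, and consider the instances with $e_0\ge R\epsilon$ in every state. The least $C$ for which some sound rule stops by iteration $Ck_\epsilon$ on all of them is exactly $j(R)$.*

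*Proof.* The lower bounds use one pair of problems. Problem $\mathcal B$ has states $1,\dots,m$ and zero costs. State $i>1$ moves to $i-1$. State 1 moves to $m$ with probability $p\in(0,1)$ and otherwise terminates. From the consistent function $J_0=-1$, we get $J_{rm}=-p^r$ in every state, and $\|e_t\|=p^{\lfloor t/m\rfloor}$.

Problem $\mathcal A$ is $\mathcal B$ capped at iteration $\ell m$. In $\mathcal A$, we have $e_0=1-p^\ell$ in every state, and

$$
\|e_t\|=p^{\lfloor t/m\rfloor}-p^\ell\qquad(t\le\ell m).
$$

By Proposition 2, a sound rule can stop on $\mathcal A$ at an iteration $t\le\ell m$ only if it may also stop on $\mathcal B$. That requires

$$
p^{\lfloor t/m\rfloor}\le\epsilon. \tag{7}
$$

For (a), take $p=1/3$ and $\epsilon=p^{\ell-1}-p^\ell$. Then $\mathcal A$ has $m^*=m$ and $k_\epsilon=(\ell-1)m$, and (7) fails for all $t<\ell m$.

For (b), write $j=j(R)$. For $\ell\ge2$, let $\varphi_\ell(q)=q+q^2+\cdots+q^{\ell-1}$ and $p_\ell=2^{-1/(\ell-1)}$. Summing the series gives

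$$
1+1/\varphi_\ell(p_\ell)=2^{\ell/(\ell-1)}-1. \tag{8}
$$

We first prove the lower bound. Take $\epsilon=p-p^\ell$, so that $\mathcal A$ has $k_\epsilon=m$ and $e_0/\epsilon=1+1/\varphi_\ell(p)$.

- If $j=2$, choose $\ell=2$ and $p=1/(R-1)$. Then $e_0=R\epsilon$, and (7) fails for all $t<2m=2k_\epsilon$.
- If $j\ge3$, choose $\ell=j-1$ and $m=1$. By (8) and the minimality of $j$, some $p>p_\ell$ still gives $e_0\ge R\epsilon$. Since $p^{\ell-1}>1/2$, we have $p^\ell>\epsilon$. So (7) fails for all $t\le\ell$, and no sound rule stops before iteration $\ell+1=jk_\epsilon$.

For the upper bound, consider the rule that stops at iteration $jm$, for $m\ge1$, if in every state

$$
J_m-J_0\ge(R-1)\epsilon\qquad\text{and}\qquad J_{jm}-J_m\le\epsilon. \tag{9}
$$

When $e_0\ge R\epsilon$, both conditions hold for $m=k_\epsilon\ge1$.

To prove soundness, assume (9). Then $e_0>e_m\ge0$, so $q=\max_ie_m(i)/e_0(i)$ lies in $[0,1)$. Lemma 2(b) gives $e_{jm}\le q^{j-1}e_m$, and hence

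$$
(1-q^{j-1})\,e_m\le e_m-e_{jm}\le\epsilon .
$$

At a state attaining $q$, we have $e_m=qe_0$ and $(1-q)e_0\ge(R-1)\epsilon$. Substituting these gives $\varphi_j(q)\le1/(R-1)$.

By (8) and the definition of $j$, we have $1/(R-1)\le\varphi_j(p_j)$. Thus $q\le p_j$, which means $q^{j-1}\le1/2$. It follows that $e_{jm}\le e_m/2$, and so $e_{jm}\le e_m-e_{jm}\le\epsilon$. □

Part (a) shows that the delay in Corollary 1(a) cannot be reduced by even one iteration in the worst case. Part (b) shows that neither constant in Corollary 1(b) can be lowered.

## Conclusion

We have shown that error bounds for SSP problems with arbitrary costs do not require a steps-to-go function. For a consistent or strictly admissible initial function, the iterates alone certify a proper policy, with a bound that follows the true error at every state after a fixed delay. That delay is optimal in the worst case for rules that observe only the iterates.

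For consistent heuristics, a related bound holds under arbitrary backups and guarantees that a focused search terminates. Whether a statewise delay guarantee holds when the set of updated states keeps changing remains open. We have not tested the bounds experimentally.

## Appendix

We show that Theorem 2 also holds for Gauss-Seidel updates in a fixed order $1,\dots,n$. Let $\Gamma$ denote one such sweep, let $J_k=\Gamma J_{k-1}$, and let $\mu^k$ record the minimizing actions.

The operator $\Gamma$ is a composition of single-state backups. So it is monotone and concave and fixes $J^*$, and Lemma 2 holds for it.

For convergence, choose $c\ge0$ with $J^*-c\le J_0\le J^*+c$. The vector $J^*-c$ satisfies $V\le TV$. Backups preserve this property and only raise values, so induction gives $\Gamma^k(J^*-c)\ge T^k(J^*-c)$. Symmetrically, $\Gamma^k(J^*+c)\le T^k(J^*+c)$. Hence $J_k\to J^*$.

It remains to replace (4). Let $t\ge m+1$ and $a=\mu^t(i)$. Then

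$$
g_i^a+\sum_{j<i}P_{ij}^aJ_t(j)+\sum_{j\ge i}P_{ij}^aJ_{t-1}(j)=J_t(i).
$$

With $t-m$ in place of $t$ and the same action $a$, the left side is at least $J_{t-m}(i)$. Multiply the equation by $1+\theta$ and subtract $\theta$ times this inequality to obtain

$$
g_i^a+\sum_{j<i}P_{ij}^aU_t(j)+\sum_{j\ge i}P_{ij}^aU_{t-1}(j)\le U_t(i).
$$

In the proof of Theorem 2, the vector $W$ is at most both $U_t$ and $U_{t-1}$. So $T_{\pi^k}W\le W$ still holds, and the rest of the proof is unchanged.
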